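# Derandomized Online-to-Non-convex Conversion without Online Learning: A Short Energy Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Derandomized online-to-non-convex conversion (D-O2NC), due to Ji & Yuan (2026), is stochastic gradient descent with momentum in which the momentum is either clipped or periodically reset. On weakly convex objectives it reaches Goldstein $(\delta,\epsilon)$-stationarity at the optimal rate $\mathcal O(\delta^{-1}\epsilon^{-3})$. The existing proof establishes a regret bound for online gradient descent on quadratic losses, and then applies it to each block of iterations with a comparator chosen in hindsight. We give a proof that needs neither step. Summing the momentum update expresses the average gradient of a block through the momentum lost in that block. Squaring the same update bounds the total loss. These two computations yield both convergence theorems of Ji & Yuan, for the same algorithm and output, with smaller constants and a step-size range eight times as large.

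## 1 Introduction

Many training objectives in machine learning are neither convex nor smooth, and they are commonly minimized by stochastic gradient descent with momentum (SGDM). The underlying problem is

$$\min_{w\in\mathbb R^d} R(w):=\mathbb E_{Z\sim\mathcal D}[\ell(w;Z)], \tag{1}$$

where the loss $\ell$ is Lipschitz in $w$. At this level of generality, one cannot efficiently find a point with a small subgradient. Following Zhang et al. (2020), one looks for a $(\delta,\epsilon)$-stationary point, at which some convex combination of subgradients taken within distance $\delta$ has norm at most $\epsilon$.

The online-to-non-convex conversion (O2NC) of Cutkosky et al. (2023) finds such points with the optimal number $\mathcal O(\delta^{-1}\epsilon^{-3})$ of stochastic gradients. An online learner chooses the steps, and each gradient is queried at a random point along a step. Ji & Yuan (2026) showed that for weakly convex $R$, the gradient can be queried at the iterate itself. Their method, D-O2NC, differs from SGDM only by clipping or restarting the momentum.

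Their analysis retains the online learning apparatus: surrogate losses, a regret bound with an additional negative term, and a random comparator for every block. Since the algorithm is so close to SGDM, it is reasonable to ask:

> *Do the guarantees of D-O2NC follow directly from its momentum recursion?*

We show that they do.

### 1.1 Overview of our results

Regard the step $\Delta_n=w_n-w_{n-1}$ as a velocity and $\|\Delta_n\|^2$ as its energy. Up to a constant factor, the sum of the stochastic gradients over a block is the net change in velocity plus the velocity lost to damping, clipping or restarting. Losing velocity costs energy. The total energy available is bounded by the initial optimality gap and the squared gradient norms, as one sees by expanding a single square (Lemma 1). Hence the average gradient of a typical block is small.

**Clipped momentum (Section 3.2).** Clipping a vector $p$ off the velocity at radius $D$ costs at least $2D\|p\|$ in energy. This observation and the triangle inequality give Theorem 1, which contains Theorem 1 of Ji & Yuan (2026).

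**Periodically restarted momentum (Section 3.3).** Discarding a velocity $p$ costs exactly $\|p\|^2$. The same argument gives Theorem 2, which contains their Theorem 2.

The complete proofs are in Appendix A. They invoke no earlier convergence result or regret bound.

### 1.2 Related work

**Online-to-non-convex conversion.** The algorithm, the stationarity criteria and the form of both theorems are taken from Ji & Yuan (2026), whose proof is the only earlier one we know. It builds on Cutkosky et al. (2023), on the regularized losses of Zhang & Cutkosky (2024), and on the analysis of online gradient descent (OGD) by Zinkevich (2003). We keep from this line of work the use of a block average of subgradients as the certificate of stationarity. Buzaglo & Kornowski (2026) and Li et al. (2026) give conversions for constrained and composite problems. These also rest on regret bounds, and they concern different algorithms, which make randomized queries around a fixed anchor.

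**Direct analyses of momentum.** Objective value plus kinetic energy is the classical Lyapunov function for the heavy-ball method of Polyak (1964). For weakly convex objectives, our Lemma 1 is a variant of Mai & Johansson (2020, Lemma 3.1), who combine their estimate with a Moreau-envelope argument. Zhang et al. (2020) also expand the squared momentum, for a randomized normalized method with a slower stochastic rate. Summing the updates to control an average gradient is familiar from restarted methods for smooth objectives (Li & Lin, 2022; Marumo & Takeda, 2023) and from work on gradient equilibrium (Angelopoulos et al., 2025; Romano et al., 2026). Our contribution is to keep the energy removed by clipping or restarting in the estimate, and to observe that it bounds the Goldstein certificate at the optimal rate.

## 2 Preliminaries

### 2.1 Notation and assumptions

**Notation.** The norm is Euclidean, $\mathbb B_\delta(w)$ is the closed ball of radius $\delta$ around $w$, and $\partial$ is the Clarke subdifferential. We set $\mathrm{clip}_D(y)=y$ if $\|y\|\le D$, and $\mathrm{clip}_D(y)=Dy/\|y\|$ otherwise.

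**Assumptions.** We work under the hypotheses of Ji & Yuan (2026).

**Assumption 1.** *Each $\ell(\cdot;z)$ is $G$-Lipschitz, and $R$ is $\rho$-weakly convex, that is,*

$$R(v)\ge R(w)+\langle g,v-w\rangle-\frac\rho2\|v-w\|^2\qquad\text{for all } v,w\in\mathbb R^d,\ g\in\partial R(w). \tag{2}$$

**Assumption 2.** *The oracle returns $\ell'(w;z)\in\partial\ell(w;z)$, and $\mathbb E_{Z\sim\mathcal D}[\ell'(w;Z)]\in\partial R(w)$ for every $w$.*

In addition, $R$ is bounded below, and we write $\Delta R_0:=R(w_0)-\inf R$.

### 2.2 Stationarity criteria

For $V\subseteq\mathbb R^d$, let $\partial_VR$ be the convex hull of $\bigcup_{v\in V}\partial R(v)$.

**Definition 1** (Goldstein, 1977; Zhang et al., 2020). *Let $\partial_\delta R(w):=\partial_{\mathbb B_\delta(w)}R$. The point $w$ is $(\delta,\epsilon)$-stationary when $\mathrm{dist}(0,\partial_\delta R(w))\le\epsilon$.*

**Definition 2** (Ji & Yuan, 2026). *The point $w$ is $(\mu,\epsilon)$-regularized stationary when*

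$$\|\partial R(w)\|_{+\mu}:=\inf_{V\subseteq\mathbb R^d}\Big\{\mathrm{dist}(0,\partial_VR)+\mu\sup_{v\in V}\|v-w\|^2\Big\}\le\epsilon .$$

## 3 An energy analysis of derandomized O2NC

We recall the algorithm in Section 3.1, state the guarantees for its two options in Sections 3.2 and 3.3, and compare the proofs in Section 3.4.

### 3.1 Algorithm

The $N=KT$ iterations are divided into blocks $I_k:=\{(k-1)T+1,\dots,kT\}$ for $k=1,\dots,K$.

---

**Algorithm 1:** D-O2NC (Ji & Yuan, 2026)

**Input:** $\gamma,\eta>0$, positive integers $K,T$, a point $w_0$, and $D>0$ for Option-I. Put $\beta:=\eta\gamma$ and $\Delta_1:=0$.

**For** $n=1,\dots,N$:

1. Move to $w_n=w_{n-1}+\Delta_n$.
2. Draw an independent $z_n\sim\mathcal D$ and let $\hat g_n=\ell'(w_n;z_n)$.
3. Form $y_n=(1-\beta)\Delta_n-\eta\hat g_n$.
4. **Option-I:** let $\Delta_{n+1}=\mathrm{clip}_D(y_n)$.
   **Option-II:** let $\Delta_{n+1}=0$ if $T$ divides $n$, and $\Delta_{n+1}=y_n$ otherwise.

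**Output:** $\bar w_T$, drawn uniformly from the $K$ block averages $\bar w^{(k)}:=\frac1T\sum_{n\in I_k}w_n$.

---

Let $p_n:=y_n-\Delta_{n+1}$ be the part of the velocity removed in Step 4. Under either option, Step 3 can be rewritten as

$$\eta\hat g_n=(\Delta_n-\Delta_{n+1})-\beta\Delta_n-p_n. \tag{3}$$

The first term telescopes over a block. The other two are the losses to damping and to Step 4.

### 3.2 Results for clipped momentum

The first theorem concerns Goldstein stationarity and is proved in Appendix A.2.

**Theorem 1.** *Under Assumptions 1 and 2, run Option-I with $\gamma\ge\rho$, $\eta\le1/\gamma$ and any $K,T,D$. For every $\delta\ge TD$,*

$$\mathbb E\left[\frac1K\sum_{k=1}^K\mathrm{dist}\big(0,\partial_\delta R(\bar w^{(k)})\big)\right]\le\frac{\eta G^2}{2D}+\Big(\gamma T+\frac2\eta\Big)\frac DT+\frac G{\sqrt T}+\frac{\Delta R_0}{DKT}. \tag{4}$$

**Remark 1.** Theorem 1 of Ji & Yuan (2026) is this statement with the stronger hypothesis $\eta\le1/(8\gamma)$ and the larger first term $\eta G^2/D$.

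Balancing the terms gives the oracle complexity (Appendix A.3).

**Corollary 1.** *Under Assumptions 1 and 2, given $\delta,\epsilon>0$, run Option-I with*

$$T\ge\max\Big\{\frac{81G^2}{\epsilon^2},\frac{\rho^2\delta^2}{G^2}\Big\},\quad K\ge\frac{2\Delta R_0}{\delta\epsilon},\quad D=\frac\delta T,\quad\gamma=\frac{G\sqrt T}\delta,\quad\eta=\frac1{\gamma T}.$$

*Then $\mathbb E[\mathrm{dist}(0,\partial_\delta R(\bar w_T))]\le\epsilon$.*

**Remark 2.** For fixed $G$ and $\Delta R_0$, and $\delta,\epsilon\le1$, the smallest admissible $T$ and $K$ give $N=\mathcal O(\delta^{-1}\epsilon^{-3}+\rho^2\delta\epsilon^{-1})$. The second term equals $(\delta^{-1}\epsilon^{-3})^{1/3}(\rho^3\delta^2)^{2/3}$, so this recovers the rate $\mathcal O(\delta^{-1}\epsilon^{-3}+\rho^3\delta^2+\delta^{-1})$ of Ji & Yuan. In particular, the first term dominates whenever $\rho=\mathcal O(\delta^{-1}\epsilon^{-1})$.

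### 3.3 Results for periodically restarted momentum

Option-II has no clipping radius, so the distance travelled within a block must also be bounded. The energy lost to damping provides this bound. The following theorem is proved in Appendix A.4.

**Theorem 2.** *Under Assumptions 1 and 2, run Option-II with $\gamma\ge\rho$, $\eta\le1/\gamma$ and any $K,T$. For every $D>0$ and $0<\mu\le\gamma/(4DT^2)$,*

$$\mathbb E\left[\frac1K\sum_{k=1}^K\big\|\partial R(\bar w^{(k)})\big\|_{+\mu}\right]\le\frac{\eta G^2}{2D}+\Big(\gamma T+\frac1{2\eta}\Big)\frac DT+\frac G{\sqrt T}+\frac{\Delta R_0}{DKT}. \tag{5}$$

**Remark 3.** Theorem 2 of Ji & Yuan (2026) requires $\eta\le1/(8\gamma)$ and $\mu\le\gamma/(8DT^2)$. Its bound has $\eta G^2/D$ and $1/\eta$ where (5) has $\eta G^2/(2D)$ and $1/(2\eta)$.

The corresponding complexity is derived in Appendix A.5.

**Corollary 2.** *Under Assumptions 1 and 2, given $\mu,\epsilon>0$, run Option-II with*

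$$T\ge\max\Big\{\frac{36G^2}{\epsilon^2},\Big(\frac{\rho^2}{4G\mu}\Big)^{2/3}\Big\},\quad K\ge\frac{4\Delta R_0\sqrt{\mu/G}\,T^{1/4}}{\epsilon},\quad\gamma=2\sqrt{G\mu}\,T^{3/4},\quad\eta=\frac1{\gamma T}.$$

*Then $\mathbb E[\|\partial R(\bar w_T)\|_{+\mu}]\le\epsilon$.*

**Remark 4.** For fixed $G$ and $\Delta R_0$, and $\epsilon\le\min\{1,\mu^{1/3}\}$, this gives $N=\mathcal O(\mu^{1/2}\epsilon^{-7/2}+\rho^{5/3}\mu^{-1/3}\epsilon^{-1})$. The second term equals $(\mu^{1/2}\epsilon^{-7/2})^{2/7}(\rho^{7/3}\mu^{-2/3})^{5/7}$, so this recovers their rate $\mathcal O(\mu^{1/2}\epsilon^{-7/2}+\rho^{7/3}\mu^{-2/3}+\mu^{1/2})$.

### 3.4 Comparison with the prior proof

Both proofs use (2) between consecutive iterates, a martingale variance bound, and a bound on the radius of a block. Table 1 lists where they differ.

| | Ji & Yuan (2026) | This paper |
|---|---|---|
| Auxiliary problem | Online learning with quadratic losses | None |
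| Main estimate | OGD regret with a negative term, from non-expansiveness, strong convexity and three splittings of squared norms (their Lemma 6) | Expansion of $\lVert y_n\rVert^2$ (Lemma 1) |
| Bound on the average gradient | Regret against a hindsight comparator in each block (their Lemma 4) | Triangle inequality on the sum of (3) |
| Range of $\eta\gamma$ | $(0,1/8]$ | $(0,1]$ |

Table 1: Ingredients of the two proofs.

The two arguments are related. The OGD potential $\|\Delta_n-u\|^2$, for a comparator $u$, contains a term quadratic in $\Delta_n$ and a term linear in $\Delta_n$. These correspond to squaring and summing the update. Treating them separately removes $u$, and lets the quadratic part telescope once over the whole run. It also removes the cross terms whose estimation led to the restriction $\eta\gamma\le1/8$. The regret approach has the advantage of accommodating other online learners, but the two theorems do not use that generality.

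## 4 Conclusion

Both convergence theorems for D-O2NC follow from summing and squaring its update rule. Weak convexity enters once, to bound the cross term of the square by a decrease in the objective. Clipping and restarting are then handled by the same principle: the velocity they remove is controlled by the energy they dissipate.

## A Proofs in Section 3

### A.1 Key lemmas

Throughout, Assumptions 1 and 2 hold, $\gamma\ge\rho$, and $\beta=\eta\gamma\le1$. The vectors $w_n$ and $\Delta_n$ are determined by $z_1,\dots,z_{n-1}$, so

$$g_n:=\mathbb E[\hat g_n\mid z_1,\dots,z_{n-1}]\in\partial R(w_n).$$

The Lipschitz assumption gives $\|\hat g_n\|\le G$, so all expectations below are finite. Define the energy dissipated in block $k$ by

$$Q_k:=\sum_{n\in I_k}\Big(\|y_n\|^2-\|\Delta_{n+1}\|^2+\beta\|\Delta_n\|^2\Big).$$

**Lemma 1.** *Under either option, $\ \mathbb E\sum_{k=1}^KQ_k\le2\eta\,\Delta R_0+\eta^2G^2KT$.*

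*Proof.* By (2) with $w=w_n$ and $v=w_{n-1}$,

$$-\langle g_n,\Delta_n\rangle\le R(w_{n-1})-R(w_n)+\frac\gamma2\|\Delta_n\|^2.$$

Expand the square of $y_n=(1-\beta)\Delta_n-\eta\hat g_n$, insert this bound, and use $(1-\beta)^2+\beta(1-\beta)=1-\beta$:

$$\begin{aligned}
\mathbb E\|y_n\|^2&=(1-\beta)^2\,\mathbb E\|\Delta_n\|^2-2\eta(1-\beta)\,\mathbb E\langle g_n,\Delta_n\rangle+\eta^2\,\mathbb E\|\hat g_n\|^2\\
&\le(1-\beta)\,\mathbb E\|\Delta_n\|^2+2\eta(1-\beta)\,\mathbb E[R(w_{n-1})-R(w_n)]+\eta^2G^2 .
\end{aligned}$$

Add $\mathbb E[\beta\|\Delta_n\|^2-\|\Delta_{n+1}\|^2]$ to both sides and sum over $n\le N$. The left side becomes $\mathbb E\sum_kQ_k$. On the right, the squared norms telescope to $-\mathbb E\|\Delta_{N+1}\|^2\le0$, since $\Delta_1=0$. The function values telescope to $2\eta(1-\beta)\,\mathbb E[R(w_0)-R(w_N)]\le2\eta\,\Delta R_0$. $\square$

Next, write

$$\bar g^{(k)}:=\frac1T\sum_{n\in I_k}g_n,\qquad\hat g^{(k)}:=\frac1T\sum_{n\in I_k}\hat g_n,\qquad r_k:=\max_{n\in I_k}\|w_n-\bar w^{(k)}\|.$$

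**Lemma 2.** *Under either option, every block satisfies*

$$\eta T\|\hat g^{(k)}\|\le\|\Delta_{(k-1)T+1}-\Delta_{kT+1}\|+\beta\sum_{n\in I_k}\|\Delta_n\|+\sum_{n\in I_k}\|p_n\|, \tag{6}$$

$$\mathbb E\|\bar g^{(k)}\|\le\mathbb E\|\hat g^{(k)}\|+\frac G{\sqrt T}, \tag{7}$$

$$r_k\le\sum_{n\in I_k}\|\Delta_n\|. \tag{8}$$

*Proof.* For (6), sum (3) over $I_k$ and take norms. For (7), the martingale differences $\hat g_n-g_n$ are orthogonal in $L^2$ and have second moments at most $G^2$. Hence $\mathbb E\|\hat g^{(k)}-\bar g^{(k)}\|^2\le G^2/T$, and Jensen's inequality applies. For (8), the right side bounds the distance between any two iterates of the block, and $\bar w^{(k)}$ is their average. $\square$

### A.2 Proof of Theorem 1

**Theorem 1** (restated). *Option-I satisfies (4) for every $\delta\ge TD$.*

*Proof.* At each step, either $y_n=\Delta_{n+1}$, or $\|\Delta_{n+1}\|=D$ and $\|y_n\|=D+\|p_n\|$. In both cases,

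$$2D\|p_n\|\le\|y_n\|^2-\|\Delta_{n+1}\|^2 .$$

Thus $\sum_{n\in I_k}\|p_n\|\le Q_k/(2D)$. Since $\|\Delta_n\|\le D$ for all $n$, (6) gives

$$\eta T\|\hat g^{(k)}\|\le2D+\beta TD+\frac{Q_k}{2D}.$$

By (8), $r_k\le TD\le\delta$, so $\bar g^{(k)}\in\partial_\delta R(\bar w^{(k)})$. Therefore (7) yields

$$\mathbb E\,\mathrm{dist}\big(0,\partial_\delta R(\bar w^{(k)})\big)\le\frac{2D}{\eta T}+\gamma D+\frac G{\sqrt T}+\frac{\mathbb EQ_k}{2\eta DT}.$$

By Lemma 1, the average of the last term over $k$ is at most $\frac{\Delta R_0}{DKT}+\frac{\eta G^2}{2D}$. This proves (4). $\square$

### A.3 Proof of Corollary 1

*Proof.* The parameters satisfy $\gamma\ge\rho$, $\eta\gamma=1/T\le1$ and $TD=\delta$. The right side of (4) equals $\frac{9G}{2\sqrt T}+\frac{\Delta R_0}{\delta K}$, and each of these two terms is at most $\epsilon/2$. $\square$

### A.4 Proof of Theorem 2

**Theorem 2** (restated). *Option-II satisfies (5) for every $D>0$ and $0<\mu\le\gamma/(4DT^2)$.*

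*Proof.* Here $\Delta_{(k-1)T+1}=\Delta_{kT+1}=0$, and $p_n$ vanishes on $I_k$ except for $p_{kT}=y_{kT}$. With $S_k:=\sum_{n\in I_k}\|\Delta_n\|^2$, we therefore have $Q_k=\|y_{kT}\|^2+\beta S_k$. By (6) and the AM–GM inequality,

$$\eta T\|\hat g^{(k)}\|\le\|y_{kT}\|+\beta\sum_{n\in I_k}\|\Delta_n\|\le\Big(\frac D2+\frac{\|y_{kT}\|^2}{2D}\Big)+\beta\Big(TD+\frac{S_k}{4D}\Big).$$

By (8) and Cauchy–Schwarz, $r_k^2\le TS_k$, so the hypothesis on $\mu$ gives $\eta T\mu r_k^2\le\beta S_k/(4D)$. Adding the two bounds,

$$\eta T\big(\|\hat g^{(k)}\|+\mu r_k^2\big)\le\frac D2+\beta TD+\frac{Q_k}{2D}.$$

The choice $V=\{w_n:n\in I_k\}$ in Definition 2 shows that $\|\partial R(\bar w^{(k)})\|_{+\mu}\le\|\bar g^{(k)}\|+\mu r_k^2$. Therefore (7) yields

$$\mathbb E\big\|\partial R(\bar w^{(k)})\big\|_{+\mu}\le\frac D{2\eta T}+\gamma D+\frac G{\sqrt T}+\frac{\mathbb EQ_k}{2\eta DT}.$$

Averaging over $k$ and applying Lemma 1 proves (5). $\square$

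### A.5 Proof of Corollary 2

*Proof.* Take $D=G/(\gamma\sqrt T)$. The parameters satisfy $\gamma\ge\rho$, $\eta\gamma=1/T\le1$ and $\gamma/(4DT^2)=\mu$. The right side of (5) equals $\frac{3G}{\sqrt T}+\frac{2\Delta R_0\sqrt{\mu/G}\,T^{1/4}}{K}$, and each of these two terms is at most $\epsilon/2$. $\square$
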